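# Statistical Transportability from Many Small Target Studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data from a new domain often arrive as several small studies, each recording a few variables. The completeness theorem for *statistical transportability* of [Correa and Bareinboim, 2019] (CB, for short) covers a single target study. With several studies no complete criterion is known, and do-calculus was recently shown to be insufficient. We give a graph separation condition that is necessary for every collection of studies, and we determine exactly the collections for which it is also sufficient in all diagrams. The answer depends on one integer, the *corner number* $\nu\in\{0,\dots,4\}$ of the collection. The condition is complete if and only if $\nu\ge1$, and it always comes with a rational transport formula if and only if $\nu\ge2$. The setting of CB is $\nu=4$. As a consequence, the least number of variables that must be recorded together in the target is the largest of a family of minimum cuts, and optimal studies can be found in polynomial time. We extend this formula to dynamic plans, experiments, and partially observed sources.

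## 1 Introduction

A distribution learned in one population can be used in another only as far as the two share causal mechanisms. What they do not share has to be measured again. Statistical transportability [Pearl and Bareinboim, 2011] asks which measurements are enough. CB treat a query $P^*(\mathbf y|\mathbf x)$, a source distribution $P(\mathbf v)$ and one target marginal $P^*(\mathbf w)$, and their Theorem 2 states that their algorithm is complete for this input.

Later completeness results allow many domains, experiments and soft interventions, provided that each dataset records all variables [Lee *et al.*, 2020; Correa and Bareinboim, 2020; Kivva *et al.*, 2022; Kivva *et al.*, 2023] or an ancestral set of them [Lee and Shpitser, 2020]. For arbitrary marginals there are sound procedures [Lee and Bareinboim, 2020; Tikka *et al.*, 2021]. However, [Kivva *et al.*, 2026] found an identifiable query that do-calculus cannot derive, and they leave the general problem open.

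Several marginals arise whenever one respondent cannot be asked everything, as in split questionnaires [Raghunathan and Grizzle, 1995]. The next example, built on the diagram of [Kivva *et al.*, 2026], shows what can happen.

**Example 1.** A retailer enters a new market. Two confounded customer traits drive two purchases, $Y_1\leftarrow H_1\leftrightarrow H_2\to Y_2$, and all mechanisms may have changed. The retailer wants $P^*(y_1,y_2)$ and can ask each customer two questions.

- **C1.** Surveys record $\{Y_1,H_2\}$ and $\{H_1,Y_2\}$. The query is not determined.
- **C2.** A third survey records $\{H_1,H_2\}$. The query can now be found by solving a linear system, although no rational formula gives it in all models [Kivva *et al.*, 2026].
- **C3.** A fourth survey records $\{H_1,Y_1\}$. Now $P^*(y_1,y_2)=\sum_{h_1}P^*(y_1|h_1)P^*(h_1,y_2)$.

We show that these three cases classify all collections of target studies, for arbitrary diagrams with latent confounders and any number of sources. Sec. 3 develops a factorization whose pieces may overlap. Sec. 4 gives the separation condition, the exact range of its completeness (Thm. 2), and the optimal studies under a budget (Cor. 2). Sec. 5 extends the budget result to dynamic plans and to studies in any domain (Thm. 3). The appendices contain all proofs. They do not use the completeness theorem of CB.

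## 2 Preliminaries

We work with structural causal models (SCMs) [Pearl, 2000] over finite-valued variables $\mathbf V$. Diagrams are acyclic, with directed and bidirected edges. The sets $Pa(\mathbf C)$ and $An(\mathbf C)$ include $\mathbf C$. We write $\mathcal G_{[\mathbf C]}$ for an induced subgraph. Its *c-components* are its maximal sets connected by bidirected edges.

**Definition 1 (Instance).** An instance consists of a target diagram $\mathcal G^*$, source diagrams $\mathcal G^1,\dots,\mathcal G^p$, sets $\mathbf T^1,\dots,\mathbf T^p\subseteq\mathbf V$, and a query $P^*(\mathbf y|\mathbf x)$ with $\mathbf X\cap\mathbf Y=\emptyset$. The diagrams $\mathcal G^j$ and $\mathcal G^*$ agree on the parents of each variable outside $\mathbf T^j$, and on the bidirected edges between such variables. A family of SCMs, one per domain, is *compatible* if:

- all use the same mutually independent exogenous variables;
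- each function reads only exogenous variables and its parents in the diagram of its domain;
- two functions of a domain share an exogenous variable only if a bidirected edge joins their variables;
- $f^j_V=f^*_V$ for $V\notin\mathbf T^j$;
- all observational distributions are strictly positive.

Thus $\mathbf T^j$ lists the variables with a selection node. A change of exogenous distribution is expressed by letting these variables read other exogenous variables. We set $\mathbf T^*=\emptyset$.

**Definition 2 (Transportability from a Design).** A *design* $\mathcal W$ is a nonempty family of subsets of $\mathbf V$ that is closed under taking subsets. The query is *transportable from* $\mathcal W$ if any two compatible families that agree on $P^1(\mathbf v),\dots,P^p(\mathbf v)$ and on $P^*(\mathbf w)$ for all $\mathbf W\in\mathcal W$ also agree on $P^*(\mathbf y|\mathbf x)$.

As usual, the definition ranges over all finite state spaces. The query has a *rational formula* if, for each choice of state spaces, each of its values is a quotient of polynomials in the input probabilities, with a denominator that vanishes in no compatible family.

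Let $Q[\mathbf C]=P(\mathbf c|do(\mathbf v\setminus\mathbf c))$. By Def. 1, $Q^j[\mathbf C]=Q^*[\mathbf C]$ when $\mathbf C\cap\mathbf T^j=\emptyset$. We use two facts from [Tian and Pearl, 2002; Tian and Pearl, 2003].

**(F1)** $Q[\mathbf C]$ is a function of $Pa(\mathbf C)$. It is the product of $Q[\mathbf D]$ over the c-components $\mathbf D$ of $\mathcal G_{[\mathbf C]}$. It equals $P(\mathbf c)$ when $\mathbf C=An(\mathbf C)$.

**(F2)** Suppose $\mathcal G_{[\mathbf D]}$ has one c-component. The polynomial-time procedure *Identify* either expresses $Q[\mathbf D]$ through sums, products and quotients of the entries of a positive $P(\mathbf v)$, or fails. If it fails, it finds $\mathbf F\supsetneq\mathbf D$ such that $\mathcal G_{[\mathbf F]}$ has one c-component and every member of $\mathbf F$ is an ancestor of $\mathbf D$ in $\mathcal G_{[\mathbf F]}$.

## 3 Factorization over Overlapping Regions

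Put $\mathbf Z=\mathbf X\cup\mathbf Y$ and $\mathbf N=An(\mathbf Z)$ in $\mathcal G^*$. From now on, a *component* is a c-component of $\mathcal G^*_{[\mathbf N]}$.

**Definition 3 (Region).** The *incidence graph* $\Gamma$ has a vertex for each variable, a vertex for each component, and a query vertex $\omega$. A component $\mathbf D$ is adjacent to the variables of $Pa(\mathbf D)$, and $\omega$ is adjacent to those of $\mathbf Z$.

A *region* $R$ is any set of components. Its *boundary* $\partial R$ consists of the variables that have both a neighbor in $R$ and a neighbor outside $R$, where $\omega$ always counts as outside. The other variables adjacent to $R$ form its *interior* $\mathbf H$. Its *factor* is the following function of $\partial R$:

$$q_R=\sum_{\mathbf h}\prod_{\mathbf D\in R}Q^*[\mathbf D],\qquad q_\emptyset=1. \tag{1}$$

Each $q_R$ is a c\*-factor in the sense of CB. Covers by disjoint factors of this kind underlie the procedure of [Lee and Bareinboim, 2020].

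**Example 2.** In Example 1 the components are $\{Y_1\}$, $\{H_1,H_2\}$ and $\{Y_2\}$. The first two form a region with boundary $\{Y_1,H_2\}$. The last two form a region with boundary $\{H_1,Y_2\}$. The surveys of C1 measure these two regions, which overlap.

Let $K$ be the region of all components joined to $\mathbf Y$ by a path of $\Gamma$ that avoids $\mathbf X$. The next two lemmas adapt decompositions of CB.

**Lemma 1.** $P^*(\mathbf y|\mathbf x)=q_K\big/\sum_{\mathbf y}q_K$.

**Lemma 2.** *Let $\mathbf O$ be the variables of $\partial R$ that belong to a component of $R$, and let $\mathbf I=\partial R\setminus\mathbf O$. List $\partial R$ as $V_1,\dots,V_k$ in a topological order of $\mathcal G^*$. Then*

$$q_R=P^*(\mathbf o|do(\mathbf i))=\prod_{V_l\in\mathbf O}P^*(v_l|v_1,\dots,v_{l-1}). \tag{2}$$

We therefore call $R$ *measured* if $\partial R\in\mathcal W$.

**Combining Regions.** Let $R,R'$ be disjoint regions, and let $h,h'$ be real functions of $\partial R,\partial R'$. Write $h*h'$ for the sum of $hh'$ over $(\partial R\cup\partial R')\setminus\partial(R\cup R')$. By Eq. (1), $q_R*q_{R'}=q_{R\cup R'}$. Overlapping regions can be combined when the factor of their overlap is known.

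**Lemma 3 (Gluing).** *For any regions $R,R'$, the linear system $h*q_{R\cap R'}=q_R$ has a solution $h$ among the functions of $\partial(R\setminus R')$. Every solution satisfies $h*q_{R'}=q_{R\cup R'}$.*

This extends the argument of [Kivva *et al.*, 2026, Thm. 2] to arbitrary regions. The same algebra appears in the zigzags of [Isbell, 1966]. To apply it, we need to know which combinations of two measured regions are again measured.

**Definition 4 (Corner Number).** A *splitting* of $\mathbf W,\mathbf W'\in\mathcal W$ is a pair of partitions $\mathbf W\setminus\mathbf W'=\mathbf A_1\cup\mathbf A_2$ and $\mathbf W'\setminus\mathbf W=\mathbf B_1\cup\mathbf B_2$, with empty parts allowed. Its four *corners* are

$$\mathbf C_{kl}=(\mathbf W\cap\mathbf W')\cup\mathbf A_k\cup\mathbf B_l,\qquad k,l\in\{1,2\}.$$

The corner number $\nu(\mathcal W)$ is the minimum, over all splittings of all pairs, of the number of indices $(k,l)$ with $\mathbf C_{kl}\in\mathcal W$.

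**Lemma 4 (Corners).** *If $\partial R\subseteq\mathbf W$ and $\partial R'\subseteq\mathbf W'$, then some splitting of $\mathbf W,\mathbf W'$ satisfies*

$$\partial(R\cap R')\subseteq\mathbf C_{11},\quad \partial(R'\setminus R)\subseteq\mathbf C_{12},\quad \partial(R\setminus R')\subseteq\mathbf C_{21},\quad \partial(R\cup R')\subseteq\mathbf C_{22}.$$

*Hence, if $R$ and $R'$ are measured, so are at least $\nu(\mathcal W)$ of these four regions.*

The corner number does not involve any diagram. Three classes of designs illustrate it.

- **One study.** We have $\nu=4$ exactly when $\mathcal W$ has a single maximal set, since $\mathbf W\cup\mathbf W'$ is a corner of some splitting.
- **A budget.** Give each variable a price $c(V)\in[0,\infty]$. For finite $b\ge0$, let $\mathcal W_b$ contain the sets of total price at most $b$. Then
$$c(\mathbf C_{11})+c(\mathbf C_{22})=c(\mathbf C_{12})+c(\mathbf C_{21})=c(\mathbf W)+c(\mathbf W'), \tag{3}$$
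so $\nu(\mathcal W_b)\ge2$.
- **Pairs.** Suppose the studies are the edges of a graph. A splitting with an empty part has at least two corners in $\mathcal W$. So for $t\in\{1,2\}$, we have $\nu\ge t$ exactly when any two disjoint edges are joined by at least $t$ edges. Cases C1, C2 and C3 have $\nu=0$, $1$ and $2$.

## 4 Transporting Relations from Several Studies

We first single out the factors that the sources cannot provide.

**Definition 5 (Shielding).** A component $\mathbf D$ is *supplied* if, for some source $j$, it is disjoint from $\mathbf T^j$ and *Identify* succeeds on it in $\mathcal G^j$. A component of $K$ that is not supplied is *missing*. A set $\mathbf W$ *shields* $\mathbf D$ if every path of $\Gamma$ from $\mathbf D$ to $\omega$ passes through a variable of $\mathbf W$. The *shielding condition* holds if each missing component is shielded by some member of $\mathcal W$.

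The condition can be tested in polynomial time from a list of the studies.

**Theorem 1 (Necessity).** *For every design and every instance, a transportable query satisfies the shielding condition.*

The proof splits a change of mechanism into shares and sends them to the query along different paths, so that every study misses a share. This idea comes from secure message transmission [Dolev *et al.*, 1993].

For the converse, each shielded component lies in a measured region, and Alg. 1 combines these regions. Its first step is an uncrossing argument of the kind used for multiway cuts [Svitkina and Tardos, 2004]. Alg. 2 is the full procedure.

> **Algorithm 1** Glue$(R_1,\dots,R_m)$
>
> **Input:** measured regions. **Output:** the factor of their union.
>
> 1. While two listed regions $R,R'$ intersect and one of the following moves applies, make it:
>    - if $R\cup R'$ is measured, replace both regions by it;
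>    - if $R\setminus R'$ is measured, replace $R$ by it;
>    - if $R'\setminus R$ is measured, replace $R'$ by it.
> 2. Rename the list $R_1,\dots,R_m$. If its regions are pairwise disjoint, return $q_{R_1}*\cdots*q_{R_m}$, using Eq. (2).
> 3. Let $L=R_1\cup\dots\cup R_{m-1}$. Compute $q_L$ by Glue$(R_1,\dots,R_{m-1})$, and $q_{L\cap R_m}$ by Glue$(R_1\cap R_m,\dots,R_{m-1}\cap R_m)$.
> 4. Compute $q_{R_m}$ by Eq. (2), and return $q_{L\cup R_m}$ by Lemma 3.

> **Algorithm 2** TransportDesign$(\mathcal W)$
>
> 1. For each missing $\mathbf D$, find $\mathbf W\in\mathcal W$ that shields it. If there is none, return Fail. Let $R_{\mathbf D}$ contain the components reachable from $\mathbf D$ in $\Gamma-\mathbf W$.
> 2. Compute the factor of $L=\bigcup_{\mathbf D}R_{\mathbf D}$ by Glue.
> 3. Obtain $q_{\{\mathbf E\}}$ from a source for each $\mathbf E\in K\setminus L$. Combine these factors with $q_L$ by $*$ to get $q_K$.
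> 4. Return $q_K/\sum_{\mathbf y}q_K$.

**Theorem 2 (Completeness).** *Let $\mathcal W$ be a design on $\mathbf V$ with corner number $\nu$.*

*(i) If $\nu\ge1$, then in every instance the query is transportable if and only if the shielding condition holds, and Alg. 2 then returns it.*

*(ii) If $\nu\ge2$, then Glue always stops at step 2, and every transportable query has a rational formula.*

*(iii) If $\nu=0$, some instance on $\mathbf V$ satisfies the shielding condition but is not transportable.*

*(iv) If $\nu=1$, some instance on $\mathbf V$ is transportable but has no rational formula.*

Both thresholds are therefore exact for each individual design. For $\nu\ge2$, the regions in the formula are found in polynomial time. For $\nu=1$, the decision remains polynomial, and the evaluation solves fewer than $2^m$ linear systems, where $m$ counts the missing components. The case $\nu=4$ is the problem of CB, here with any number of sources.

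**Corollary 1.** *The query is transportable from the sources and a single marginal $P^*(\mathbf w)$ if and only if $\mathbf W$ shields every missing component.*

This differs in one respect from the algorithm printed in CB. That algorithm checks that the outputs of a changed factor are recorded, but it does not check their parents. Read literally, it accepts $P^*(y|x)$ in $X\to Y$ with $Y$ changed and $\mathbf W=\{Y\}$. Cor. 1 rejects this query because of the path $\{Y\}-X-\omega$.

Thm. 2 also tells us how to choose the studies. Let $\lambda(\mathbf D)$ be the least price of a set that shields $\mathbf D$. This is a minimum vertex cut in $\Gamma$.

**Corollary 2 (Optimal Budget).** *Some collection of target studies, each of price at most $b$, determines the query if and only if*

$$b\ \ge\ \max_{\mathbf D\text{ missing}}\lambda(\mathbf D), \tag{4}$$

*where an empty maximum is $0$. In that case one study per missing component suffices, and the studies can be found in polynomial time. With unit prices, a smaller budget fails already for variables with at most eight values.*

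Adaptive interviews cannot lower this budget. The probability of a transcript is determined by the interviewer's rule and the marginal of the variables asked.

**Example 3.** A shop has $k\ge2$ departments. Department $i$ picks a recommendation $M_i$ from the household type $H$ and $r$ attributes that have no other causes or effects. The purchase $Y_i$ depends on $M_i$ and $H$. All recommenders change, and the query is $P^*(y_1,\dots,y_k)$.

A single study needs at least $k$ variables, by Cor. 1. Relearning one recommender in full takes $r+2$. Yet Eq. (4) gives $b=2$, which is attained by

$$P^*(\mathbf y)=\sum_hP(h)\prod_i\sum_{m_i}P^*(m_i|h)P(y_i|m_i,h).$$

Finally, the corner number is irrelevant when little is missing.

**Corollary 3.** *If at most two components are missing, the shielding condition is necessary and sufficient for every design.*

The instance in Thm. 2(iii) has three missing components, so this bound is sharp. Cor. 3 also gives Thm. 2 a reading that does not mention our criterion. The designs with $\nu\ge1$ are exactly those under which missing components that can be handled one at a time can always be handled together.

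## 5 Identifying Dynamic Plans on a Budget

A dynamic plan [Pearl and Robins, 1995; Tian, 2008] replaces the mechanisms of variables $\mathbf M$ by known stochastic rules. Following CB, we take the system under the plan as the target. Each $M\in\mathbf M$ has no bidirected edge in $\mathcal G^*$ and lies in $\mathbf T^j$ for every other domain $j$. Its rule is part of the input, so $\{M\}$ counts as supplied. We call the effect *identifiable* if the data determine it for every plan with diagram $\mathcal G^*$. The case $\mathbf M=\emptyset$ is allowed.

A plan is usually evaluated before it is deployed, so the studies have to take place in other domains. We now allow any number of *surveyed* domains. A surveyed domain $j$ may be the target, one of the sources, or a further domain as in Def. 1 whose joint distribution is not given. It has a finite budget $b_j\ge0$, with the same prices $c$ in all domains. It is of one of two kinds.

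- **Observational.** Its diagram is $\mathcal G^*$, and $P^j(\mathbf w)$ is available whenever $c(\mathbf W)\le b_j$.
- **Experimental.** Its diagram may differ from $\mathcal G^*$, and $P^j(\mathbf w\setminus\mathbf i|do(\mathbf i))$ is available whenever $\mathbf I\subseteq\mathbf W$ and $c(\mathbf W)\le b_j$.

Let $\lambda_j(\mathbf D)$ be the least price of a set of variables that separates $\mathbf D$ in $\Gamma$ from $\omega$ and from every component meeting $\mathbf T^j$. It is infinite if $\mathbf D$ itself meets $\mathbf T^j$.

**Theorem 3.** *The effect $P^*(\mathbf y|\mathbf x)$ is identifiable from the sources, the plan and the surveyed domains if and only if every missing component $\mathbf D$ has $\lambda_j(\mathbf D)\le b_j$ for some surveyed $j$. In that case there is a rational formula that uses at most one study per missing component, and these studies can be found in polynomial time.*

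With one source, $\mathbf T^1=\mathbf M$, $\mathbf X=\emptyset$ and no surveyed domain, this is the condition of [Tian, 2008], whose necessity is Cor. 2 of CB. Thm. 3 says how large the experiments must be when that condition fails. It charges for recording a variable as well as for setting it, and it bounds the price of each study. Minimizing the total price of interventions when recording is free is a different problem, which is NP-hard [Akbari *et al.*, 2022].

**Example 4.** A treatment runs for $k\ge2$ stages, with $M_t\to Y_t$, $M_t\leftrightarrow Y_t$ and $Y_{t-1}\to Y_t$. The observational distribution is known. The plan chooses $M_t$ from $Y_{t-1}$, and the query is $P^*(y_k)$. Every $\{Y_t\}$ is missing. For $t\ge2$, each of its three neighbors in $\Gamma$ is adjacent to $\omega$ or to a plan component. So experiments on three variables identify the effect, and no collection of experiments on two variables does.

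## 6 Conclusions

We extended complete statistical transportability from one target marginal to every design with positive corner number, and showed that the shielding condition is complete for no other design (Thm. 2). The same number decides when the condition guarantees a rational formula. Under a budget, the best studies are obtained from minimum cuts, also for dynamic plans (Cor. 2 and Thm. 3). For designs with $\nu=0$ and three or more missing components, we prove only that the condition is necessary.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** Let $K'$ contain the components outside $K$. By the definition of $K$, a variable adjacent to both $K$ and $K'$ lies in $\mathbf X$, and no variable of $\mathbf Y$ is adjacent to $K'$. Hence $\partial K\subseteq\mathbf Z$ and $\partial K'\subseteq\mathbf X$. By (F1), $P^*(\mathbf z)=q_Kq_{K'}$. The second factor cancels on conditioning. ∎

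**Proof of Lemma 2.** Let $\mathbf C$ be the union of the components of $R$. The parents of $\mathbf C$ outside $\mathbf C$ are exactly $\mathbf I$, and the interior of $R$ is $\mathbf C\setminus\mathbf O$. This gives the first equality.

The parents of $\mathbf N\setminus\mathbf C$ inside $\mathbf C$ lie in $\mathbf O$. Summing $P^*(\mathbf n)=Q^*[\mathbf C]\,Q^*[\mathbf N\setminus\mathbf C]$ over $\mathbf N\setminus\partial R$ therefore gives the case $l=k$ of

$$P^*(v_1,\dots,v_l)=P^*(\mathbf o^{\le l}|do(\mathbf i))\,P^*(\mathbf i^{\le l}|do(\mathbf o)). \tag{5}$$

Here the superscript restricts a set to $V_1,\dots,V_l$. If $V_l\in\mathbf O$, the second factor does not depend on $v_l$, because $V_l$ is not an ancestor of an earlier variable. The same holds for the first factor if $V_l\in\mathbf I$. Summing over $v_l$ thus proves Eq. (5) for $l-1$, and so for all $l$.

For $V_l\in\mathbf O$ we obtain $P^*(v_l|v_1,\dots,v_{l-1})=P^*(\mathbf o^{\le l}|do(\mathbf i))/P^*(\mathbf o^{\le l-1}|do(\mathbf i))$. The product of these ratios telescopes. ∎

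**Proof of Lemma 3.** The operation $*$ is associative on three disjoint regions. Indeed, a variable summed in the inner operation has no neighbor in the third region. So both bracketings sum the triple product over all its arguments outside the boundary of the union.

The function $q_{R\setminus R'}$ solves the system. For any solution $h$,

$$h*q_{R'}=(h*q_{R\cap R'})*q_{R'\setminus R}=q_R*q_{R'\setminus R}=q_{R\cup R'}.\qquad∎$$

**Proof of Lemma 4.** Let $\mathbf A_1$ contain the variables of $\mathbf W\setminus\mathbf W'$ adjacent to $R'$. Let $\mathbf B_1$ contain those of $\mathbf W'\setminus\mathbf W$ adjacent to $R$. Let $\mathbf A_2,\mathbf B_2$ be the remainders. All four boundaries lie in $\partial R\cup\partial R'\subseteq\mathbf W\cup\mathbf W'$.

A variable of $\mathbf A_1$ is not in $\partial R'$, so all its neighbors lie in $R'$. It belongs to neither $\partial(R\cup R')$ nor $\partial(R\setminus R')$. A variable of $\mathbf A_2$ has no neighbor in $R'$, so it belongs to neither $\partial(R\cap R')$ nor $\partial(R'\setminus R)$. The symmetric statements hold for $\mathbf B_1$ and $\mathbf B_2$, and the four inclusions follow. ∎

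## Appendix B: Proofs for Section 4

### B.1 Parity models

In these models a variable $V$ is a vector of $\pm1$ coordinates: one *sign* $\sigma_V$ and finitely many *shares*. Its mechanism draws the shares as independent fair coins. It then draws the sign with a mean $m_V\in(-1,1)$ that may depend on these shares, on the parents, and on some exogenous variables.

Given those exogenous variables, the density of $\mathbf V$ relative to the uniform distribution is $\prod_V(1+\sigma_Vm_V)$, which is positive. An intervention on $\mathbf I$ deletes the factors of $\mathbf I$.

A *check* for a component $\mathbf E$ is a function $e_{\mathbf E}=\prod_{V\in\mathbf E}\sigma_V\psi_V$, where $\psi_V$ is a product of shares of $V$ and coordinates of its parents in $\mathcal G^*$.

**Lemma 5.** *For any checks and any $\rho_{\mathbf E}\in(-1,1)$, some target model has density $\prod_{\mathbf E}(1+\rho_{\mathbf E}e_{\mathbf E})$.*

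*Proof.* Take a spanning tree of bidirected edges in each component. Put an independent fair exogenous sign on each tree edge, and let $\eta_V$ be the product of these signs at $V$. Write $\rho_{\mathbf E}=\prod_{V\in\mathbf E}\rho_V$ with $|\rho_V|=|\rho_{\mathbf E}|^{1/|\mathbf E|}$. Give $\sigma_V$ the mean

$$a_V=\rho_V\eta_V\psi_V\quad(V\in\mathbf N),\qquad a_V=0\quad(V\notin\mathbf N).$$

Expand $\prod_{V\in\mathbf E}(1+\sigma_Va_V)$. A tree edge leaves every nonempty proper subset of $\mathbf E$, so the term of that subset averages to zero. What remains is $1+\rho_{\mathbf E}e_{\mathbf E}$. ∎

The next lemma hides one check from all sources. It uses the obstruction of (F2), which is essentially a hedge [Shpitser and Pearl, 2006]. Building an interaction from latent variables along a tree is related to the construction of [Evans, 2018].

**Lemma 6.** *Fix checks and a component $\mathbf D$ that is not supplied. Put $\rho_{\mathbf E}=2^{-|\mathbf E|}$ for $\mathbf E\ne\mathbf D$. For small $\delta>0$ there are two compatible families, with $\rho_{\mathbf D}=\delta$ and $\rho_{\mathbf D}=-\delta$, as follows. In each domain $j$ and under each intervention $do(\mathbf i)$, possibly empty, the density of $\mathbf V\setminus\mathbf I$ is*

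$$\prod_{\mathbf E\in J(j,\mathbf I)}(1+\rho_{\mathbf E}e_{\mathbf E}). \tag{6}$$

*The region $J(j,\mathbf I)$ is the same in both families and has no component meeting $\mathbf T^j\cup\mathbf I$. Moreover, $J(*,\emptyset)$ contains all components, and $\mathbf D\notin J(j,\emptyset)$ for $j=1,\dots,p$. The families may include the further domains of Sec. 5.*

*Proof.* Take the functions $a_V$ of Lemma 5, so that $|a_V|\le1/2$ for small $\delta$. Put $a^j_V=a_V$ for $V\notin\mathbf T^j$, and $a^j_V=0$ otherwise.

*Step 1: obstructions.* Call a source $j$ *critical* if $\mathbf D\cap\mathbf T^j=\emptyset$. For such $j$, *Identify* fails on $\mathbf D$ and yields a set $\mathbf F_j$ as in (F2). This set meets $\mathbf T^j$. Otherwise $\mathcal G^j$ and $\mathcal G^*$ would agree on it. It would then be a subset of $\mathbf N$, connected by bidirected edges of $\mathcal G^*$, that strictly contains the component $\mathbf D$.

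*Step 2: a correction for each critical source.* Fix a critical $j$ and write $\mathbf F=\mathbf F_j$. Each $U\in\mathbf F\setminus\mathbf D$ has a child in $\mathcal G^j_{[\mathbf F]}$; choose one. For $\mathbf S\subseteq\mathbf F\setminus\mathbf D$ and $V\in\mathbf F$, let $g_{V,\mathbf S}$ be the product of:

- $\psi_V$, if $V\in\mathbf D$;
- $a^j_V$, if $V\notin\mathbf D\cup\mathbf S$;
- the signs $\sigma_U$ of those $U\in\mathbf S$ whose chosen child is $V$.

Then $|g_{V,\mathbf S}|\le1$, and

$$\sum_{\mathbf S}\prod_{V\in\mathbf F}g_{V,\mathbf S}=\prod_{V\in\mathbf D}\psi_V\prod_{V\in\mathbf F\setminus\mathbf D}(\sigma_V+a^j_V).$$

Take a spanning tree of bidirected edges in $\mathcal G^j_{[\mathbf F]}$. It has at least one edge. Give each tree edge a new exogenous variable, made of a fair sign and an independent uniform label $\mathbf S$. There are $n=2^{|\mathbf F\setminus\mathbf D|}$ labels.

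If all edges at $V$ carry the same label $\mathbf S$, let $\beta^j_V$ be $\mu_Vg_{V,\mathbf S}$ times the product of their signs. Otherwise let $\beta^j_V=0$. For small $\delta$ we can choose the constants $\mu_V$ so that $|\mu_V|\le1/(4p)$ and $\prod_{V\in\mathbf F}\mu_V=-\rho_{\mathbf D}n^{|\mathbf F|-1}$.

Average over the new exogenous variables. The product of the $\beta^j_V$ over a nonempty proper subset of $\mathbf F$ averages to zero, as in Lemma 5. The product over all of $\mathbf F$ vanishes unless all $|\mathbf F|-1$ labels agree. Hence

$$\mathbb E\prod_{V\in\mathbf F}\sigma_V\beta^j_V=-\rho_{\mathbf D}\,e_{\mathbf D}\prod_{V\in\mathbf F\setminus\mathbf D}(1+\sigma_Va^j_V). \tag{7}$$

*Step 3: the mechanisms.* In the target, let $m_V$ be $a_V$ plus the sum of $\beta^i_V$ over the critical $i$ with $V\in\mathbf F_i\setminus\mathbf T^i$. In any other domain $j$, variables outside $\mathbf T^j$ keep their target mechanisms. A variable $V\in\mathbf T^j$ gets $m_V=\beta^j_V$ if $j$ is critical and $V\in\mathbf F_j$, and $m_V=0$ otherwise. All means are at most $3/4$ in absolute value.

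These mechanisms are compatible with the diagrams. Outside source $i$, the term $\beta^i_V$ is used only when $V\notin\mathbf T^i$. The parents of such variables, and the bidirected edges among them, are the same in $\mathcal G^i$ and $\mathcal G^*$. They are then also present in any domain where these variables keep their target mechanisms.

*Step 4: the densities.* Expand $\prod_{V\notin\mathbf I}(1+\sigma_Vm_V)$ in domain $j$, and average over the exogenous variables of Step 2. A term containing some $\beta^i_V$ survives only if it contains $\beta^i_V$ for all $V\in\mathbf F_i$. A variable of the nonempty set $\mathbf F_i\cap\mathbf T^i$ uses its term only in source $i$. So survival requires $i=j$ and $\mathbf I\cap\mathbf F_j=\emptyset$.

The result is therefore $\prod_{V\notin\mathbf I}(1+\sigma_Va^j_V)$, with one extra term if $j$ is critical and $\mathbf I\cap\mathbf F_j=\emptyset$. By Eq. (7), that term is

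$$-\rho_{\mathbf D}\,e_{\mathbf D}\prod_{V\notin\mathbf D\cup\mathbf I}(1+\sigma_Va^j_V).$$

Now average over the exogenous signs of Lemma 5. The main product becomes Eq. (6), taken over the components disjoint from $\mathbf T^j\cup\mathbf I$. The extra term, when present, replaces the factor of $\mathbf D$ by $1$. Thus $\mathbf D$ is absent from $J(j,\emptyset)$ for critical sources. For the other sources it is absent because it meets $\mathbf T^j$. ∎

### B.2 Proof of Theorem 1

Suppose no member of $\mathcal W$ shields the missing component $\mathbf D$. Choose finitely many simple paths of $\Gamma$ from $\mathbf D$ to $\omega$, such that each $\mathbf W\in\mathcal W$ is avoided by one of them. Since $\mathbf D\in K$, we can add one that avoids $\mathbf X$.

Give each variable one share for each chosen path through it. For each $U\in\mathbf N\setminus\mathbf Z$, choose a child $ch(U)\in\mathbf N$. Let $e_{\mathbf E}$ be the product of:

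- the signs of the members of $\mathbf E$;
- the signs $\sigma_U$ with $ch(U)\in\mathbf E$;
- for each chosen path that visits $\mathbf E$, that path's shares at the variables next to $\mathbf E$ on it.

This is a check. Apply Lemma 6, and write $P^*_+$ and $P^*_-$ for the two targets. The source distributions agree. The target densities differ by

$$2\sum_{J\ni\mathbf D}\Big(\prod_{\mathbf E\in J}|\rho_{\mathbf E}|\Big)e_J,\qquad e_J=\prod_{\mathbf E\in J}e_{\mathbf E}, \tag{8}$$

where $J$ ranges over regions. After cancelling squares, each $e_J$ is a product of distinct coordinates. Passing to a marginal keeps the term if all these coordinates are recorded, and deletes it otherwise.

Let $\mathbf W$ be a member of $\mathcal W$ or the set $\mathbf X$, and take a chosen path that avoids it. For any $J\ni\mathbf D$, this path starts in $J$ and ends outside $J$. So some variable on it has exactly one of its two path neighbors in $J$. The share of this path at that variable occurs exactly once in $e_J$, and it is not recorded. Every term of Eq. (8) is therefore deleted, and $P^*_+(\mathbf w)=P^*_-(\mathbf w)$.

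Now let $J$ contain all components. Each sign of a variable in $\mathbf N\setminus\mathbf Z$ occurs twice in $e_J$. So does each share, except the last one of each path, which belongs to a variable of $\mathbf Z$. This term survives in the marginal on $\mathbf Z$. All coefficients in Eq. (8) are positive, so $P^*_+(\mathbf z)>P^*_-(\mathbf z)$ when all coordinates equal $1$. Since the marginals on $\mathbf X$ agree, the conditionals differ. ∎

### B.3 Proof of Theorem 2

**(i)** Necessity is Thm. 1. Assume the shielding condition, and let $\mathbf W$ shield the missing component $\mathbf D$. A variable outside $\mathbf W$ that is adjacent to $R_{\mathbf D}$ is reachable from $\mathbf D$ in $\Gamma-\mathbf W$. It is not adjacent to $\omega$, and all its neighbors lie in $R_{\mathbf D}$. Hence $\partial R_{\mathbf D}\subseteq\mathbf W$. The paths that define $R_{\mathbf D}$ avoid $\mathbf Z$, so $R_{\mathbf D}\subseteq K$.

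All components of $K$ outside these regions are supplied. By Lemma 1, it remains to prove that Glue is correct. We use induction on the length $m$ of its list. The case $m\le1$ follows from Lemma 2.

Each move of step 1 preserves the union and keeps all regions measured. It does not lengthen the list, and it strictly decreases $\sum_i|R_i|$. So step 1 terminates. If the regions are then disjoint, step 2 is correct.

Otherwise, consider two listed regions that intersect. Their union and both differences are unmeasured, since no move applies. Because $\nu\ge1$, Lemma 4 shows that their intersection is measured. Empty intersections are measured too. Thus both calls in step 3 receive shorter lists of measured regions, and they are correct by induction. Lemma 3 justifies step 4.

**(ii)** If $\nu\ge2$, Lemma 4 shows that the union or one of the differences of any two measured regions is measured. So step 1 ends with disjoint regions, after at most $|\mathbf V|^2$ moves. By Eq. (2) and (F2), the output is built from positive input probabilities by sums, products and quotients. This is a rational formula.

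**(iii) and (iv)** Take a splitting of some $\mathbf W,\mathbf W'$ with exactly $\nu\le1$ corners in $\mathcal W$. Relabel its parts so that $\mathbf C_{12},\mathbf C_{21},\mathbf C_{22}\notin\mathcal W$. All four parts are nonempty, because an empty part places two corners inside $\mathbf W$ or inside $\mathbf W'$. Put $\mathbf S=\mathbf W\cap\mathbf W'$.

Define $\mathcal G^*$ by three components, each complete in bidirected edges:

- $\mathbf E_1=\mathbf A_2$, whose members have parents $\mathbf S\cup\mathbf B_1$;
- $\mathbf E_2=\mathbf S\cup\mathbf A_1\cup\mathbf B_1$, whose members have no parents;
- $\mathbf E_3=\mathbf B_2$, whose members have parents $\mathbf S\cup\mathbf A_1$.

All other variables are isolated. Take $\mathbf X=\emptyset$, $\mathbf Y=\mathbf C_{22}$, and one source with $\mathbf T^1=\mathbf V$. The set $\mathbf W$ shields $\mathbf E_1$ and $\mathbf E_2$, and $\mathbf W'$ shields $\mathbf E_2$ and $\mathbf E_3$. So the shielding condition holds.

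Let the source distribution be uniform, and give each variable of $\mathbf S$ two shares. Let $s_1,s_2,s_3$ be the products over $\mathbf S$ of the first shares, the signs and the second shares. Let $\alpha_k$ and $\gamma_l$ be the products of the signs over $\mathbf A_k$ and $\mathbf B_l$. By Lemma 5, for all $\rho_1,\rho_2,\rho_3\in(-1,1)$ there is a target with density

$$(1+\rho_1s_1\alpha_2\gamma_1)(1+\rho_2s_2\alpha_1\gamma_1)(1+\rho_3s_3\alpha_1\gamma_2).$$

Its nonconstant terms involve exactly the following variables.

| Coefficient | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho_1\rho_2$ | $\rho_2\rho_3$ | $\rho_1\rho_3$ | $\rho_1\rho_2\rho_3$ |
|---|---|---|---|---|---|---|---|
| Variables | $\mathbf C_{21}$ | $\mathbf C_{11}$ | $\mathbf C_{12}$ | $\mathbf W$ | $\mathbf W'$ | $\mathbf W\cup\mathbf W'$ | $\mathbf C_{22}$ |

Put $t=\rho_2$, $u=\rho_1\rho_2$ and $v=\rho_2\rho_3$. All available marginals are affine functions of $(t,u,v)$. If $\nu=0$, they do not depend on $t$. At the point where all coordinates equal $1$, the query is a positive constant times $1+\rho_1\rho_2\rho_3$.

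If $\nu=0$, the choices $(\rho_1,\rho_2,\rho_3)=(\frac14,\frac12,\frac14)$ and $(\frac12,\frac14,\frac12)$ give the same $(u,v)$ and different queries. This proves (iii).

If $\nu=1$, the query is transportable by (i). To exclude a rational formula we follow [Kivva *et al.*, 2026, Thm. 3]. Such a formula would give polynomials $f,g$ in $(t,u,v)$ with $f/g=\rho_1\rho_2\rho_3$ and $g(0,0,0)\ne0$. Then $tf=uvg$ on the open set $|u|,|v|<t<1$, and hence identically. Setting $t=0$ forces $g(0,u,v)\equiv0$, a contradiction. ∎

### B.4 Proofs of the corollaries

Cor. 1 is the case $\nu=4$ of Thm. 2(i).

For Cor. 2, some collection of affordable studies determines the query exactly when $\mathcal W_b$ does. We have $\nu(\mathcal W_b)\ge2$, and the shielding condition for $\mathcal W_b$ is Eq. (4). Run Alg. 2 with shielding sets found by maximum flow. The studies are the boundaries of the final disjoint regions, and there are no more of these than missing components.

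With unit prices, Menger's theorem gives $\lambda(\mathbf D)$ paths from $\mathbf D$ to $\omega$ that share no variable. Every set of fewer variables avoids one of them. Use these paths in B.2, together with the path that avoids $\mathbf X$. Each variable then has a sign and at most two shares, so at most eight values.

For Cor. 3, necessity is Thm. 1. For sufficiency, take the regions $R_{\mathbf D}\subseteq K$ of Alg. 2. If nothing is missing, or one region contains all missing components, Lemmas 1 and 2 suffice. Otherwise there are two regions, and their intersection contains only supplied components. Its factor comes from the sources, so Lemma 3 gives the factor of their union. ∎

## Appendix C: Proof of Theorem 3

**Sufficiency.** For each missing $\mathbf D$, take a surveyed domain $j$ and a separating set $\mathbf W$ with $c(\mathbf W)\le b_j$. Let $R$ contain the components reachable from $\mathbf D$ in $\Gamma-\mathbf W$, and assign $R$ to domain $j$. As in B.3, $R\subseteq K$ and $\partial R\subseteq\mathbf W$. No component of $R$ meets $\mathbf T^j$.

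Suppose two of these regions $R,R'$ intersect. Lemma 4 and Eq. (3), applied to their boundaries, give

$$c(\partial(R\setminus R'))+c(\partial(R'\setminus R))\le c(\partial R)+c(\partial R').$$

So we can remove the overlap from one of the two regions without raising the price of its boundary. That region keeps its domain, and the union is unchanged. After at most $|\mathbf V|^2$ such steps the regions are disjoint.

A region $R$ assigned to $j$ has the same mechanisms in domain $j$ as in the target. If $j$ is observational, Lemma 2 applied in that domain gives $q_R$ from the marginal on $\partial R$. If $j$ is experimental, then $q_R=P^j(\mathbf o|do(\mathbf i))$ in the notation of Lemma 2, because $\mathbf I$ contains all outside parents of the region. Either study has price at most $b_j$. The remaining components of $K$ are supplied, and Lemma 1 gives a rational formula.

**Necessity.** Let $\mathbf D$ be missing, with $\lambda_j(\mathbf D)>b_j$ for every surveyed $j$. Consider each surveyed $j$ with $\mathbf D\cap\mathbf T^j=\emptyset$, and each $\mathbf W$ with $c(\mathbf W)\le b_j$. Choose a simple path from $\mathbf D$ that avoids $\mathbf W$ and stops on first reaching $\omega$ or a component that meets $\mathbf T^j$. Add a path from $\mathbf D$ to $\omega$ that avoids $\mathbf X$.

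Define shares and checks from these paths as in B.2, and apply Lemma 6. The two families have the same source distributions. They also have the same plan: a plan variable lies outside $\mathbf D$ and in $\mathbf T^j$ for every source, so its target mean is the same $a_V$ in both.

Consider a study on $\mathbf W$ in domain $j$, with an intervention on $\mathbf I\subseteq\mathbf W$. By Eq. (6), the two densities differ only in terms $e_J$ with $\mathbf D\in J$ and no component of $J$ meeting $\mathbf T^j$. There are no such terms if $\mathbf D$ meets $\mathbf T^j$. Otherwise the path chosen for $(j,\mathbf W)$ starts in $J$ and ends outside it. As in B.2, an unrecorded share then occurs exactly once in $e_J$. So the study has the same distribution in both families.

By the same argument, the target marginals on $\mathbf X$ agree. In the product of all checks, every share of a path that ends at a component occurs twice. This product is therefore still a function of $\mathbf Z$, and the target marginals on $\mathbf Z$ differ as in B.2. Hence the conditionals differ. ∎
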